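# On Learning Near-Optimal Correlation in the Iterated Prisoner's Dilemma with Slowly Adapted Paid Incentives

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents that share a task must settle both how often and when each of them contributes. In the iterated Prisoner's Dilemma with paid incentives of Sun et al., full cooperation fails below a threshold on the policy learning rate, and the policies may oscillate. We ask what the agents jointly play in this regime. We assume that $R+P\neq T+S$ and that the incentive learning rate $\beta$ is small. Both agents then cooperate with an explicit frequency $p$, and long-run welfare is never below that of the rest point. If the incentives are updated from sampled actions, then from every initial state, almost surely, long-run play is within $O(\beta^{1/4}\sqrt{\log(1/\beta)})$ of the welfare-maximizing joint distribution with marginals $p$. The agents synchronize if $R+P>T+S$ and take turns if $R+P<T+S$. For the original deterministic updates with $R+P>T+S$, the error has exact order $\beta$ for almost all such learning rates and initial states.**

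***Index Terms*—Prisoner's Dilemma, Paid Incentives, Correlation, Turn-Taking, Learning Dynamics**

## I. Introduction

When autonomous agents contribute to a common task only part of the time, the timing of their contributions matters. Complementary efforts should be made together, while efforts that replace each other should be made in turns. A coordinator can arrange either pattern. Agents that randomize independently, with policies that ignore past actions, have no obvious way to do so.

Sun et al. [1] study such agents in the iterated Prisoner's Dilemma (IPD). Building on Yang et al. [2], they let each agent learn a probability of cooperation and an incentive that it pays to its opponent. For symmetric initial states, they prove that full cooperation is reached exactly when the policy learning rate meets a threshold. Below the threshold, their experiments show either oscillations or convergence to partial cooperation.

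We ask what these oscillations do to the *joint* distribution of play. For slowly adapted incentives, it turns out that they do the work of a coordinator. Our contributions concern the regime below the threshold, with $R+P\ne T+S$ and a sufficiently small incentive learning rate $\beta$:

- We find the long-run frequency $p$ of cooperation from every initial state (Lemma 1). Under the updates of [1], no trajectory has lower long-run welfare than the rest point (Theorem 3).
- For $R+P>T+S$, every trajectory either converges to the rest point or comes within $\Theta(\beta)$ of the best joint distribution with marginals $p$. For almost all learning rates, the first alternative requires an initial state in a null set (Theorem 4).
- For $R+P<T+S$, the rest point is a saddle but can still attract an open set (Proposition 5).
- Our main theorem removes these exceptions when the incentive update uses sampled actions. From every initial state, long-run play then approaches the best joint distribution with marginals $p$ as $\beta\to0$ (Theorem 6).

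Section II discusses earlier work. Section III contains the model and the proofs, Section IV gives examples, and Section V lists open questions.

## II. Related Work

Transfers between learners have been implemented through action markets [3] and learned incentive functions [2]. Kolumbus et al. [4] study players who choose fixed payment policies for no-regret agents. Maheshwari et al. [5] give convergence conditions for incentives that a planner adapts on a slow time scale. The closest work is [1], whose model we use. Its theorem for our regime states that symmetric agents do not converge to full cooperation.

It is known that non-convergent learning can outperform an equilibrium. Kleinberg et al. [6] show this for replicator dynamics, and Ostrovski and van Strien [7] for fictitious play. Hussain et al. [8, Theorem 4] prove a welfare inequality in polymatrix games when average regret vanishes and the average strategy tends to the equilibrium. Theorem 3 is an inequality of this kind, but our agents have linear regret in the underlying game, and the game with transfers changes as they learn. Theorems 4 and 6 go beyond a comparison with the rest point: they identify the limiting joint distribution and show that no coordinator could improve on it with the same marginals. Related phenomena are the spontaneous coupling of learning algorithms [9] and oscillations caused by feedback between play and payoffs [10].

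Several ideas below are borrowed. The optimal distributions are the Fréchet–Hoeffding couplings [11]. Deducing frequencies from a bounded accumulator is the principle behind herding [12]. The incentives resemble multipliers in dual subgradient methods, whose primal averages approach optimality when the subproblems are solved exactly [13]. Our agents only take local steps on a nonconcave potential, so that theory does not apply. We also adapt the Butler–McGehee argument [14] and the principle that noise drives learning away from unstable points [15], and we prove the versions we need.

## III. Correlated Play in the IPD with Paid Incentives

### A. The model

The payoffs satisfy $T>R>P>S$ and $2R>T+S$. For learning rates $\alpha,\beta>0$ and a discount factor $\gamma\in[0,1)$, put
$$a=\frac{\alpha}{1-\gamma},\qquad b=\frac{\beta}{1-\gamma},\qquad \delta=R+P-T-S,\qquad M=T-S.$$
The cost of cooperating against an opponent who cooperates with probability $x$ is
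$$c(x)=P-S-\delta x.$$
It lies between $c_-=\min\{P-S,T-R\}>0$ and $c_+=\max\{P-S,T-R\}<M$. We write $\Gamma_I$ for the projection onto an interval $I$, and say that a variable is *cut* when the projection changes it.

**Definition 1.** *In the IPD with paid incentives, agent $i$ has a probability of cooperation $\theta^i_t\in[0,1]$ and offers incentives $\eta^i_{C,t},\eta^i_{D,t}\in[0,M]$. For $\{i,j\}=\{1,2\}$, the updates are*
$$\begin{aligned}
\theta^i_{t+1}&=\Gamma_{[0,1]}\big(\theta^i_t+a[\eta^j_{C,t}-\eta^j_{D,t}-c(\theta^j_t)]\big),\\
\eta^j_{C,t+1}&=\Gamma_{[0,M]}\big(\eta^j_{C,t}+b\,r^j_t\big),\\
\eta^j_{D,t+1}&=\Gamma_{[0,M]}\big(\eta^j_{D,t}-b(1+r^j_t)\big),\\
r^j_t&=a[M-c(\sigma^j_{t+1})]-\sigma^i_{t+1}.
\end{aligned}\tag{1}$$
*Under* exact feedback, *$\sigma^i_t=\theta^i_t$. Under* sampled feedback, *$\sigma^i_t\in\{0,1\}$ indicates whether agent $i$ cooperates in round $t$. Given the past, the two actions are independent with means $\theta^1_t,\theta^2_t$.*

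Exact feedback is the system (8)–(17) of [1]. We take this rule as published; in particular, it does not differentiate the recipient's response in the payment term. Sampled feedback replaces $r^j_t$ by its unbiased estimate from one play and leaves the policy update unchanged.

**Assumption 1.** *We have $a(R-S)<1$ and $\delta\neq0$.*

The first condition places us below the threshold of [1]. The second excludes the games in which correlation has no effect on welfare. We make Assumption 1 throughout and fix the payoffs and $a$. Both the meaning of "small $b$" and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on these data.

Since $\delta<R-S$ and $-\delta<T-R<R-S$, we have $k:=a|\delta|\in(0,1)$. The equation $p=a[M-c(p)]$ has the solution
$$p=\frac{a(T-P)}{1-a\delta}\in(0,1).$$
The *rest point* is the state $\theta^i=p$, $\eta^i_C=c(p)$, $\eta^i_D=0$. It is fixed under exact feedback.

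We measure welfare by the mean reward of the two agents, in which transfers cancel. A distribution on (CC, CD, DC, DD) with both marginals $p$ and mass $q$ on CC has welfare
$$P+(T+S-2P)p+\delta q,\qquad \max\{0,2p-1\}\le q\le p.\tag{2}$$

**Definition 2.** *The* optimal coupling *is the maximizer of (2),*
$$\pi^*=\begin{cases}(p,\,0,\,0,\,1-p),&\delta>0,\\ (0,\,p,\,p,\,1-2p),&\delta<0,\ p\le\frac12,\\ (2p-1,\,1-p,\,1-p,\,0),&\delta<0,\ p>\frac12.\end{cases}$$
*Its welfare is $W^*$. The welfare of the rest point, where $q=p^2$, is $W^\circ$. The* average play *$\pi_N$ is the mean of the product distributions given by $(\theta^1_t,\theta^2_t)$ for $1\le t\le N$, and $W_N$ is its welfare.*

Under sampled feedback, statements about limits hold almost surely. We repeatedly use the strong law for bounded martingale differences. For example, it shows that the frequencies of the realized action pairs differ from $\pi_N$ by $o(1)$.

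### B. Frequencies of cooperation and a normal form

Let $y^i_t=\eta^j_{C,t}$ be the incentive for cooperation offered to agent $i$. Fix $\varepsilon>0$ such that
$$\varepsilon<c_-,\qquad \bar y:=c_++\varepsilon<M,\qquad \varepsilon\le\tfrac14k|\delta|\min\{p,1-p\}^2.$$
If $\delta<0$, require also $2\bar y<M$. This is possible because then $2c_+=2(T-R)<M$.

**Lemma 1.** *For small $b$ there is $t_0=O(1/b)$ such that, under either feedback and from every initial state, the following hold for $t\ge t_0$:*

1. *$\eta^1_{D,t}=\eta^2_{D,t}=0$.*
2. *If $y^i_t\le c_--\varepsilon$, then $\theta^i_{t+1}=0$. If $y^i_t\ge\bar y$, then $\theta^i_{t+1}=1$.*
3. *Neither $y^1$ nor $y^2$ is cut.*

*Moreover, $\big|\sum_{t=1}^N(\sigma^i_t-p)\big|=O(1/b)$ uniformly in $N$. In particular, both marginals of $\pi_N$ tend to $p$.*

*Proof.* We have $|r^j_t|\le2$ and $1+r^j_t\ge a(M-c_+)>0$. This gives the first claim, as in [1, Lemma 1].

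Let $L=\lceil2/(a\varepsilon)\rceil$, assume $2bL\le\varepsilon/2$, and wait $L$ further rounds. If $y^i_t\ge\bar y$, then $y^i\ge c_++\varepsilon/2$ in rounds $t-L+1,\dots,t$. Each of these updates raises $\theta^i$ by at least $a\varepsilon/2$ or sets it to 1. Hence $\theta^i_{t+1}=1$. The other half of the second claim is analogous.

If $y^i_t\le c_--\varepsilon$, then $\sigma^i_{t+1}=0$ and $y^i$ increases. Thus, for small $b$, it is not cut at 0. A cut at $M$ requires $y^i_t\ge\bar y$, and hence $\sigma^i_{t+1}=1$.

*a) Case 1: $\delta>0$:* The increment of $y^i$ is then at most $b(a(R-S)-1)<0$, so there is no cut.

*b) Case 2: $\delta<0$:* Call round $t$ *high* if $y^1_t\ge\bar y$. Put $\vartheta=1-a(R-S)>0$ and $u=1-\sigma^2_{t+1}$. In a high round, the increments of $y^1$ and $y^2$ before projection are $b(ku-\vartheta)$ and $b(u-\vartheta)$. If $u>0$, then $y^2_t<\bar y$. So $y^2$ is not cut in a high round. It follows that $y^1-y^2$ does not increase and that $y^1-ky^2$ decreases by at least $b(1-k)\vartheta$.

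A run of high rounds therefore lasts $O(1/b)$ rounds. After a possible initial run, every run starts with $y^1<\bar y+2b$, so $y^1-y^2<\bar y+2b$ throughout the run. In a high round $y^1$ can increase only if $u>0$, and then its new value is below $2\bar y+4b<M$. The same argument applies to $y^2$, which proves the third claim.

For $t\ge t_0$ we now have
$$y^i_{t+1}-y^i_t=-b\big[(\sigma^i_{t+1}-p)-a\delta(\sigma^j_{t+1}-p)\big].\tag{3}$$
Sum over $t$. The left sides stay bounded, and the resulting linear system for the two sums is invertible because $k<1$. □

We next bring the three cases of Definition 2 into one form. We *flip* agent 2 if $\delta>0$, neither agent if $\delta<0$ and $p\le\frac12$, and both agents otherwise. Define
$$(\xi_i,s_i,m_i,z_i)=\begin{cases}\big(\theta^i,\ \sigma^i,\ p,\ (y^i-c_-)/|\delta|\big),& i\text{ not flipped},\\ \big(1-\theta^i,\ 1-\sigma^i,\ 1-p,\ (c_+-y^i)/|\delta|\big),& i\text{ flipped}.\end{cases}$$
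Then $\mu:=m_1+m_2\le1$, and $z$ is bounded independently of $b$. Put $h=b/|\delta|$, and let a prime denote the next round. For $t\ge t_0$, substitution in (1) and (3) gives
$$\begin{aligned}\xi_i'&=\Gamma_{[0,1]}\big(\xi_i+k(z_i-\xi_j)\big),\\ z_i'&=z_i-h\big[(s_i'-m_i)+k(s_j'-m_j)\big].\end{aligned}\tag{4}$$

In each case, $\xi_1\xi_2$ is the probability of an outcome to which $\pi^*$ gives no mass. By (2) and Lemma 1,
$$W^*-W_N=\frac{|\delta|}{N}\sum_{t=1}^N\xi_{1,t}\xi_{2,t}+o(1),\qquad W^*-W^\circ=|\delta|m_1m_2.\tag{5}$$
Also $\|\pi_N-\pi^*\|_1=4(W^*-W_N)/|\delta|+o(1)$. It therefore suffices to estimate the time average of $\xi_1\xi_2$.

Put $h_\pm=h(1\pm k)$ and use the coordinates
$$\begin{aligned}U&=\xi_1+\xi_2-\mu,& d&=\xi_1-\xi_2-(m_1-m_2),\\ V&=z_1+z_2-\mu,& e&=z_1-z_2+(m_1-m_2),\end{aligned}$$
which vanish at the rest point. Under exact feedback, a step without cuts reads
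$$U'=(1-k)U+kV,\qquad V'=V-h_+U',\tag{6}$$
$$d'=(1+k)d+ke,\qquad e'=e-h_-d'.\tag{7}$$
The equations for $V'$ and $e'$ also hold when $\xi$ is cut.

At $h=0$, the two linear maps have eigenvalues $\{1-k,1\}$ and $\{1,1+k\}$. For $h>0$, their characteristic polynomials take the values $kh_\pm>0$ at 1. Hence, for small $h$, both eigenvalues of (6) lie in $(0,1)$ and both eigenvalues of (7) exceed 1. The rest point is thus a saddle.

### C. Exact feedback

We first record that cuts toward zero preserve the damping in (6).

**Lemma 2.** *Let $0<H<2$. Suppose that at every step $U'$ lies between $0$ and $(1-k)U+kV$, and $V'=V-HU'$. Then $U_t\to0$ and $|V_t|$ converges.*

*Proof.* The hypothesis gives
$$kVU'\ge U'^2-(1-k)UU'\ge U'^2-\tfrac12(1-k)(U^2+U'^2).$$
For $\Lambda=kV^2+H(1-k)U^2$, this yields $\Lambda'\le\Lambda-kH(2-H)U'^2$. So $\sum U_t^2<\infty$ and $\Lambda_t$ converges. □

Lemma 2 applies to (4) under exact feedback whenever $\mu=1$. Indeed, $U'=\xi_1'-(1-\xi_2')$ is then the difference of the projections of two numbers that differ by $(1-k)U+kV$, and the projection is monotone and 1-Lipschitz.

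**Theorem 3.** *Under Assumption 1 and exact feedback, for small $b$, every trajectory satisfies*
$$W^\circ\le\liminf_{N\to\infty}W_N\le\limsup_{N\to\infty}W_N\le W^*.$$

*Proof.* The upper bound follows from (5). For the lower bound, we show that the time average of $\xi_1\xi_2$ is asymptotically at most $m_1m_2$.

*a) Case 1: $\mu=1$:* By Lemma 2, $\xi_1\xi_2=\xi_1(1-\xi_1)+o(1)$. The mean of $\xi_1$ tends to $m_1$, so Jensen's inequality gives the claim.

*b) Case 2: $\mu<1$:* Here $m_1=m_2=m=\min\{p,1-p\}$. For small $h$, the equation
$$k\tau^2-k(1-h_+)\tau+(1-k)h_+=0$$
has a positive root $\tau=O(h)$. The number $\nu=1-k(h_++\tau)\in(0,1)$ satisfies $(1-k)(h_++\tau)=\nu\tau$. Put
$$\tilde U=\min\{U,1-\mu\},\qquad Q=V-\tau\tilde U.$$
Then $Q'\le V-(h_++\tau)\tilde U'$.

If $\tilde U'<1-\mu$, neither coordinate was cut at 1. Hence $\tilde U'\ge(1-k)\tilde U+kV$, which gives $Q'\le\nu Q$. If $\tilde U'=1-\mu$, then $Q'\le Q-h_+(1-\mu)$. As $Q$ is bounded, its positive part $Q^+$ decays geometrically, and $\sum_tQ_t^+<\infty$.

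A *block* is a maximal interval of rounds with $\xi_1\xi_2>0$. In a step that ends in a block, neither coordinate is cut at 0. Thus $U'\le(1-k)U+kV\le(1-k+k\tau)U+kQ$, and for $\tau\le\frac12$,
$$(U')^+\le(1-k/2)U^++Q^+.\tag{8}$$

Let $t\ge t_0$ be the round just before a block, say with $\xi_{2,t}=0$. Since $\xi_{2,t+1}>0$, we have $z_{2,t}>\xi_{1,t}$. Since $\xi_{1,t+1}>0$, Lemma 1 gives $z_{1,t}>-\varepsilon/|\delta|$. Therefore $V_t>U_t-\varepsilon/|\delta|$, and for small $h$,
$$U_t^+\le\varepsilon/|\delta|+\tau+Q_t^+\le km^2/2+Q_t^+.$$
By (8), the sum of $U^+$ over the block is at most $m^2+(4/k)\sum Q^+$, where the last sum runs over round $t$ and the block.

In every round, $\xi_1\xi_2\le(m+U/2)^2\le m^2+U^+$. In round $t$ itself, $\xi_1\xi_2-m^2=-m^2$, which cancels the term $m^2$ in the bound for the block. A block in progress at $t_0$ has finite total excess by (8). Hence the partial sums of $\xi_1\xi_2-m^2$ are bounded above. □

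When the agents' efforts are complements, the upper bound is nearly attained.

**Theorem 4.** *Suppose Assumption 1 holds, $\delta>0$, and feedback is exact. There are constants $K_1,K_2>0$ such that, for small $b$, every trajectory satisfies $\theta^1_t-\theta^2_t\to0$ and either converges to the rest point or satisfies*
$$K_1b\le\liminf_{N\to\infty}(W^*-W_N)\le\limsup_{N\to\infty}(W^*-W_N)\le K_2b.$$
*Suppose also that $2c(p)\ne M$, which excludes at most one value of $a$. Then, for all but countably many small $b$, the initial states whose trajectories converge to the rest point form a Lebesgue null set.*

*Proof.* *a) Synchronization:* Here $\mu=1$, so $U=\theta^1-\theta^2\to0$ and $|V|$ converges. The probability $\theta^1$ rises by at most $a(R-S)<1$ per round, and its mean tends to $p\in(0,1)$. It must therefore visit some compact subinterval of $(0,1)$ infinitely often. At late visits both probabilities are interior, so the preceding step obeys (6). Along these steps $kV=U'-(1-k)U\to0$. Hence $V\to0$.

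The set $\Omega$ of limit points of the trajectory is thus a compact, forward invariant subset of the plane $U=V=0$. On this plane, with $x=\xi_1$, $w=z_2$ and $H=h_-$, the map (4) is
$$x'=\Gamma_{[0,1]}\big(x+k(x-w)\big),\qquad w'=w+H(x'-p),$$
and $\xi_1\xi_2=x(1-x)$. These equations are symmetric under $(x,w,p)\mapsto(1-x,1-w,1-p)$.

*b) Orbits in $\Omega$:* An orbit in $\Omega$ that starts away from the rest point has $x\in\{0,1\}$ at some positive time. Otherwise it would be a nonzero bounded orbit of the expanding map (7).

By symmetry, suppose that $x'=0$ at some step. Then $w\ge0$, so $w'\ge-Hp$. While $w\ge0$, the value $x=0$ persists and $w$ falls by $Hp$ per round. The orbit therefore reaches a state with
$$x_0=0,\qquad -Hp\le w_0<0.\tag{9}$$
For small $H$ we get $x_1\le p/2$, $w_1\le-Hp/2$ and $x_2\ge kHp/2$.

Until $x$ exceeds $p$, the value $w$ stays negative and $x'\ge\min\{1,(1+k)x\}$. This takes $O(\log(1/H))$ rounds. Afterwards $x'\ge\min\{1,(1+k/2)x\}$ as long as $w\le p/2$. Since $w$ moves by at most $H$ per round, $x$ reaches 1 in $O(1)$ further rounds, and $|w|=O(H\log(1/H))$ throughout the ascent.

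By geometric growth, the sum of $x(1-x)$ over the ascent is at most $1+2/k$. It is at least $3/16$, because $x'\le2x+1/8$ forces a value in $[1/4,5/8]$. Next, $x$ stays at 1 for $\Theta(1/H)$ rounds, until $1<w\le1+H(1-p)$. This is the mirror image of (9), so the argument repeats forever. The lower and upper time averages of $x(1-x)$ along the orbit are therefore $\Theta(H)$.

*c) The original trajectory:* Suppose that it does not converge to the rest point. We claim that the rest point is not in $\Omega$. Otherwise, choose an open ball $B$ around it that the trajectory leaves infinitely often, so small that $\xi$ is interior on $\bar B$. By continuity, the trajectory makes arbitrarily long stays in $B$. Take a limit point of the states just before longer and longer stays. It lies in $\Omega\setminus B$, and all its later iterates lie in $\bar B$. This contradicts b).

Every weak limit of the trajectory's empirical measures is invariant under the continuous map (4) and is supported on $\Omega$. By invariance, b), and Fatou's lemma in both directions, its integral of $\xi_1\xi_2$ is $\Theta(H)$. Now (5) gives the stated bounds.

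*d) The exceptional states:* A trajectory that converges to the rest point eventually obeys (7), so eventually $e=0$. This means $y^1_t+y^2_t=2c(p)$.

Fix $t$, and specify for each projection in (1) up to time $t$ whether it returns its argument, its lower endpoint, or its upper endpoint. For this pattern, $y^1_t+y^2_t-2c(p)$ is a polynomial in $b$ and the initial state. Setting $b=0$ in the formula turns each $y^i_t$ into $y^i_0$, $0$ or $M$. Since $2c(p)\notin\{0,M,2M\}$, the polynomial is nonzero. For all but finitely many $b$, it therefore vanishes only on a null set of initial states. There are countably many times and patterns, which proves the claim. Finally, $c(p)$ is strictly monotone in $a$, so $2c(p)=M$ holds for at most one $a$. □

For substitutes, the corresponding statement about almost all initial states is false.

**Proposition 5.** *Suppose Assumption 1 holds, $\delta<0$, feedback is exact, and $b$ is small. Then every trajectory with a symmetric initial state converges to the rest point. If also $a(2(R-S)-|\delta|)>1$, the rest point attracts a nonempty open set of initial states.*

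*Proof.* On a symmetric trajectory,
$$m_1+U'/2=\Gamma_{[0,1]}\big(m_1+[(1-k)U+kV]/2\big).$$
Lemma 2 gives $U\to0$. So the cuts eventually stop, and (6) gives $V\to0$.

For the second claim, start both agents at $\theta=0$, $\eta_C=M$, $\eta_D=|\delta|$. Then $\theta_1=a(R-S)<p$, so $\eta_{C,1}$ is cut at $M$. Before projection, $\theta_2$ is at least $a(2(R-S)-|\delta|)>1$, so it is cut at 1.

While $\theta=1$, the incentive $\eta_C$ falls by $b(1-a(R-S))$ per round, and $\eta_D$ falls by the larger amount $ba(R-S)$ until it reaches 0. Let $n$ be the first round with $\eta_{D,n}=0$. Up to that round,
$$\eta_C-\eta_D\ge M-|\delta|-b>T-R.$$
Hence $\theta$ is cut at 1 in rounds $2,\dots,n+1$, and $\eta_{D,n+1}$ is cut at 0.

By continuity, these cuts also occur from all nearby initial states, whether symmetric or not. They determine the state in round $n+1$. All nearby trajectories therefore merge with the symmetric one. □

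### D. Sampled feedback

The trap in Proposition 5 depends on exact symmetry. Our main theorem shows that the randomness of the agents' own actions is enough to avoid all such traps.

**Theorem 6.** *Under Assumption 1 and sampled feedback, there is a constant $K$ such that, for small $b$ and every initial state, almost surely*
$$\limsup_{N\to\infty}\|\pi_N-\pi^*\|_1\le K\,b^{1/4}\sqrt{\log(1/b)}.$$
*The same bound holds for the frequencies of the realized action pairs and for $\limsup_N|W^*-W_N|$.*

*Proof.* Write $\langle X\rangle$ for the limit superior of the time averages of a sequence $X_t$. Put $\Delta=\xi'-\xi$. Conditional expectations refer to the history up to the current round, which determines $\xi'$. Let
$$\rho=\min\{\xi_1,\xi_2,1-\xi_1,1-\xi_2\}$$
be the distance from $\xi$ to the boundary of the square. Then
$$\xi_1\xi_2\le\min\{\xi_1,\xi_2\}=\rho+(\xi_1+\xi_2-1)^+.\tag{10}$$
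We bound the movement of the policies first, and then the two terms on the right.

*a) The policies move little on average:* Let $\Phi(\xi,z)=z_1\xi_1+z_2\xi_2-\xi_1\xi_2$. By (4), $(z_i-\xi_j)\Delta_i\ge\Delta_i^2/k$. Hence
$$\Phi(\xi',z)-\Phi(\xi,z)\ge\|\Delta\|_2^2/k-\Delta_1\Delta_2\ge\|\Delta\|_2^2/2.$$
Replacing $z$ by $z'$ changes $\Phi$ by at most $4h$. Since $\Phi$ is bounded,
$$\langle\|\Delta\|_2^2\rangle\le8h.\tag{11}$$

*b) The sum $\xi_1+\xi_2$ exceeds 1 by little on average:* Put
$$Y=z_1+z_2-1,\qquad D=\xi_1'+\xi_2'-1,\qquad u=\Delta_1+\Delta_2,\qquad E=|u|/k.$$
If $D>0$, neither coordinate was cut at 0. Then $u\le k(Y-D+u)$, so $Y\ge D-E$ and $Y^+D\ge D^2-ED$. If $D<0$, neither coordinate was cut at 1. Then $Y\le D+E$, so $Y^+D\ge-E^2/4$. In all cases,
$$2Y^+D\ge(D^+)^2-E^2.\tag{12}$$

By (4), $Y'=Y-h_+(s_1'+s_2'-\mu)$. Therefore
$$((Y')^+)^2\le(Y^+)^2-2h_+Y^+(s_1'+s_2'-\mu)+4h_+^2.$$
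The conditional mean of $s_1'+s_2'-\mu$ is $D+1-\mu\ge D$. Summing and applying the martingale strong law gives $\langle Y^+D\rangle\le2h_+$. With (11) and (12), we get $\langle(D^+)^2\rangle=O(h)$, and hence
$$\langle(\xi_1+\xi_2-1)^+\rangle=O(\sqrt h).\tag{13}$$

*c) Sampling drives the policies to the boundary:* Let $\lambda$ be the larger eigenvalue of (7), with left eigenvector $(\chi,1)$. As $h\to0$, we have $\lambda\to1+k$ and $\chi\to1$. We may thus assume $\sqrt{1+k}\le\lambda\le2$. Put $\omega=(\chi d+e)/h_-$, so that $|\omega|=O(1/h)$.

If $\rho'>0$, there was no cut, and (4) gives
$$\omega'=\lambda\omega-\zeta,\qquad \zeta=(s_1'-\xi_1')-(s_2'-\xi_2').$$
Here $|\zeta|\le2$. Its conditional mean is 0, and its conditional variance is $v=\sum_i\xi_i'(1-\xi_i')\in[\rho',1/2]$.

Choose $\kappa\ge8$ with $\kappa^2\log(1+k/65)\ge1$, and let $f(\omega)=\log(\kappa^2+\omega^2)$. We claim that, whenever $\rho'>0$,
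$$\mathbb E[f(\omega')]-f(\omega)\ge\frac{v}{3\kappa^2}.\tag{14}$$
The second derivative of $f$ is at least $-2/\kappa^2$ everywhere and at least $2/(3\kappa^2)$ on $[-\kappa/2,\kappa/2]$. If $|\lambda\omega|\le\kappa/4$, then (14) follows from Taylor's theorem at $\lambda\omega$ and from $f(\lambda\omega)\ge f(\omega)$. Otherwise $|\omega|\ge\kappa/8$, and
$$f(\lambda\omega)-f(\omega)=\log\Big(1+\frac{(\lambda^2-1)\omega^2}{\kappa^2+\omega^2}\Big)\ge\log(1+k/65)\ge\kappa^{-2}.$$
By Taylor's theorem, the noise lowers the expectation by at most $v/\kappa^2$. Since $v\le1/2$, (14) follows again.

Multiplying by $\rho'$ gives an inequality that holds in every round, including those with $\rho'=0$:
$$\rho'^2\le3\kappa^2\,\mathbb E\big[\rho'\,(f(\omega')-f(\omega))\big].$$
We write
$$\rho'(f(\omega')-f(\omega))=\big[\rho'f(\omega')-\rho f(\omega)\big]-(\rho'-\rho)f(\omega).$$
The bracket telescopes. Moreover, $|\rho'-\rho|\le\|\Delta\|_2$ and $|f(\omega)|=O(\log(1/h))$. The martingale strong law, (11) and the Cauchy–Schwarz inequality give $\langle\rho^2\rangle=O(\sqrt h\log(1/h))$. Thus
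$$\langle\rho\rangle=O\big(h^{1/4}\sqrt{\log(1/h)}\big).$$
Together with (10), (13) and (5), this proves the theorem. □

## IV. Examples

Table I evaluates the formulas of Section III for three games. No simulation is involved.

**Table I.** Welfare at the rest point and under the optimal coupling.

| $(T,R,P,S)$ | $\delta$ | $a$ | $p$ | $W^\circ$ | $W^*$ | $\pi^*$ |
|---|---|---|---|---|---|---|
| $(5,3,1,0)$ | $-1$ | $1/7$ | $1/2$ | $9/4$ | $5/2$ | $(0,\frac12,\frac12,0)$ |
| $(4,3,2,0)$ | $1$ | $1/21$ | $1/10$ | $2.01$ | $2.1$ | $(\frac1{10},0,0,\frac9{10})$ |
| $(5,4,3,0)$ | $2$ | $1/8$ | $1/3$ | $26/9$ | $10/3$ | $(\frac13,0,0,\frac23)$ |

In the first game, with sampled feedback, the long-run share of rounds with exactly one cooperator tends to 1 as $b\to0$. Neither agent keeps that role. By Lemma 1, each cooperates in $n/2+O(1/b)$ of any $n$ consecutive rounds, so the agents take turns.

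In the other two games $2c(p)\ne M$, so all of Theorem 4 applies. In the second game, the limiting gain over mutual defection is ten times the gain at the rest point. In the third game, $W^\circ<P<W^*$. A designer who stabilized the rest point there would leave the agents worse off than with no incentives at all, whereas the oscillation raises their welfare above $P$.

The oscillating example in [1, Fig. 2] has $\delta=0$, so it cannot display these effects.

## V. Summary and Further Work

Below the threshold of [1], and for slowly adapted incentives, the payoffs and the policy learning rate determine how often the agents cooperate. If $R+P\ne T+S$ and feedback is sampled, the sign of $R+P-T-S$ determines how the agents time their cooperation. In the limit $\beta\to0$, this timing is the best possible for the given frequencies. With exact feedback and $R+P>T+S$, the same holds for every trajectory that does not converge to the rest point.

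**Further Work** We do not know the sharp rate in Theorem 6. For exact feedback with $\delta<0$ and general asymmetric initial states, we have only the welfare bounds of Theorem 3, and Proposition 5 shows that the lower bound can be attained on an open set. Our proofs do not cover unequal learning rates, large $\beta$, or an incentive rule that also differentiates the recipient's response in the payment term. With more than two agents, finding the best coupling becomes a combinatorial problem, and it would be interesting to know on which interaction graphs paid incentives still solve it.
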